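# Which Players Need Quasi-Concave Payoffs? Monotone Best Responses on Reciprocal Networks

Claude

*Autonomous unpublished manuscript*

ABSTRACT

This paper studies games with continuous payoffs and compact intervals as strategy sets, played on a connected network in which influence runs both ways. Given the signs of the best responses, it determines exactly which players can be exempted from quasi-concavity without losing the guarantee of a pure-strategy Nash equilibrium. If two disjoint positive feedback cycles are joined by paths of opposite signs, nobody can be exempted. Otherwise the players who lie on no negative cycle can all be exempted at once, and no other player can be.

## 1. Introduction.

A game with continuous payoffs on compact intervals has a pure-strategy Nash equilibrium if every payoff is quasi-concave (Debreu (1952)). It also has one if every player's largest best response is nondecreasing (Tarski (1955), Vives (1990), Milgrom and Roberts (1990)). Marx (1993) brings the two methods closer by describing monotonicity through the proto-derivatives of best-response sets. Her multi-player existence theorem asks two things of every player: a monotone best response, her condition (C3), and a Lipschitz largest best response, her condition (C4). The second alone gives an equilibrium by Brouwer's Theorem. The first suffices when combined with a much weaker condition that permits jumps (Theorem 3.1 below).

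This overlap suggests dividing the hypotheses among the players. Suppose that some responses slope up, some slope down, and some have no known sign. Which players may then have best responses that jump?

I answer this question for scalar strategies on every connected reciprocal network. Reciprocal means that if $j$ may influence $i$, then $i$ may influence $j$, possibly with a different sign. There are exactly two obstructions. One is a negative cycle through a player who jumps. The other is a pair of disjoint positive cycles joined by paths of opposite signs. Such a pair can destroy equilibrium even when all its members are well behaved and the only player who jumps is arbitrarily far away.

The closest earlier results are of two kinds. The first uses signs but does not exploit the continuity of any player's response. A Boolean network without negative cycles has a fixed point (Aracena (2008); see Richard (2018) for extensions). Neary (2026) shows that binary-action games of strategic substitutes on a graph always have an equilibrium exactly when the graph is bipartite. Vanelli et al. (2025) allow negative cycles in binary-action games under conditions on the weights. The second kind combines jumps with decreasing responses under special structure, such as two players (Amir and De Castro (2017)) or an additive aggregate (Novshek (1985), Kukushkin (1994)). I know of no earlier characterization for networks that contain both continuous and discontinuous players. The one given here needs no aggregate, potential, or bound on slopes.

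Section 2 gives an example of the second obstruction. Section 3 defines sign patterns, and Section 4 states the main theorem and applies it. Sections 5 and 6 present the tools for its two directions. Proofs are in the Appendix.

## 2. Results of the Topological and Lattice Approaches.

Consider a game $(S_i,f_i)_{i\in N}$ with $N$ finite. Throughout, each $S_i$ is a nondegenerate compact interval and each $f_i$ is continuous. As in Marx (1993), player $i$ minimizes $f_i$, so a quasi-concave payoff corresponds to a quasi-convex $f_i$. Write
$$m_i(t)=\arg\min_{x_i\in S_i}f_i(t,x_i),\qquad M_i(t)=\max m_i(t),\qquad t\in S_{-i}.$$
The graph of $m_i$ is closed, and $M_i$ is upper semicontinuous.

The topological approach allows any slopes but no gaps in the best responses. The lattice approach allows gaps but requires, after the order of some strategy sets is reversed, that all slopes be nonnegative. One might expect to combine them whenever the players with gaps take part only in positive feedback. The following example shows that this is not enough.

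**Example 2.1.**

Four players on a line choose from $[-1,1]$, with
$$f_1=-x_1^2-x_1x_2,\quad f_2=(x_2-x_1+2x_3)^2,\quad f_3=(x_3-x_2-x_4)^2,\quad f_4=(x_4-2x_3)^2 .$$
Only player 1 has a nonconvex problem, and she and her only neighbor respond positively to each other. She always chooses $\pm1$. Suppose $x_1=1$ in equilibrium. Then $x_2\ge0$, which requires $x_3\le 1/2$. If $0\le x_3\le1/2$, then $x_2+x_4=1$, so player 3 chooses $1$. If $x_3<0$, then $x_2=1$, so player 3 chooses a nonnegative number. Both cases are contradictory, and $x_1=-1$ is symmetric. There is no pure-strategy equilibrium.

The positive cycle between players 3 and 4 reverses the equilibrium response of player 2 to player 1. A reversal of this kind is known in neuroscience as the paradoxical effect (Tsodyks et al. (1997)).

## 3. Sign Patterns Defined in terms of Nonsmooth Analysis.

**Definition:** A *sign pattern* $D$ on $N$ is a set of arcs $(j,i,\sigma)$ from $j$ to $i\ne j$, with $\sigma=\pm1$. A function $F_i$ of the strategy profile *conforms* to $D$ if it is independent of $x_j$ when there is no arc from $j$ to $i$, and nondecreasing in $\sigma x_j$ when $(j,i,\sigma)$ is the only such arc. If both arcs are present, the dependence on $x_j$ is unrestricted.

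**Definition:** $D$ is *reciprocal* if an arc from $j$ to $i$ implies an arc, of either sign, from $i$ to $j$. Its underlying undirected graph is denoted $G$, and $D$ is *connected* if $G$ is.

For smooth $f_i$, the inequality $\sigma\,\partial^2f_i/\partial x_i\partial x_j\le0$ makes $M_i$ nondecreasing in $\sigma x_j$ (Topkis (1978)). Marx's local conditions have the same effect. Let $e_j$ be the $j$th unit vector, and consider:

(L) Whenever $t+h\sigma e_j\in S_{-i}$ for all small $h\ge 0$, the contingent cone to $\operatorname{gph}m_i$ at $(t,M_i(t))$ contains $(\sigma e_j,\xi)$ for some $\xi\ge0$.

Here the contingent cone to a set $C$ at $z$ consists of the limits of $(z^k-z)/h^k$ with $z^k\in C$ and $h^k\downarrow0$. Where the proto-derivative exists, (L) says that its value in the direction $\sigma e_j$ has a nonnegative element.

**3.1 Theorem:** If (L) holds, then $M_i$ is nondecreasing in $\sigma x_j$.

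Paths and cycles in $D$ are directed and repeat no vertex, and cycles of length two count. The sign of a path or cycle is the product of the signs of its arcs. Disjoint means vertex-disjoint.

**Definition:** An *orientation* of a positive cycle $Q$ is one of the two assignments $q_i=\pm1$, $i\in Q$, with $q_i=\sigma q_j$ on each arc $(j,i,\sigma)$ of $Q$. Let $P$ and $Q$ be disjoint positive cycles with orientations $p$ and $q$. A *link* is a path from some $u\in P$ to some $w\in Q$ that has no other vertex in $P\cup Q$. The sign of the link is $p_uq_w$ times the sign of the path. The cycles *conflict* if two links between them, in the same or in opposite directions, have different signs.

Conflict does not depend on the orientations chosen. I also apply these terms to a single vertex, regarded as a positive cycle of length zero.

## 4. Existence of Pure-Strategy Nash Equilibria.

Let $J\subseteq N$ be the set of exempted players. A game is *of type* $(D,J)$ if:

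(E1) $M_i$ conforms to $D$ for every $i$;

(E2) for every $i\notin J$, either $f_i$ is quasi-convex in $x_i$ or $M_i$ is continuous.

**4.1 Existence Theorem:** Let $D$ be connected and reciprocal, and let $J\neq\emptyset$. Every game of type $(D,J)$ has a pure-strategy Nash equilibrium if and only if:

(a) no negative cycle contains a member of $J$;

(b) no two disjoint positive cycles, each of length at least two, conflict.

If (a) or (b) fails, there is a counterexample with $C^\infty$ functions $f_i$ in which all players but one have strictly convex problems. Its signs satisfy both (L) and the cross-partial inequality.

The characterization is therefore the same whether signs are defined by cross-partials, by (L), or by (E1). Condition (b) does not involve $J$, and (a) is checked one player at a time. Hence players who can be exempted separately can be exempted together.

If $G$ is complete, the cycles of length two and three through a member of $J$ show that (a) forces all arcs to be positive after a reversal of orders. Nothing beyond the lattice approach is then possible. Sparse networks are different. When each direction of an edge carries one arc, call the edge *concordant* if the two signs agree and *discordant* otherwise. A tree has only cycles of length two, so Theorem 4.1 gives the following.

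**4.2 Theorem:** Let $G$ be a tree with one arc in each direction on each edge, and let $J\ne\emptyset$. Every game of type $(D,J)$ has a pure-strategy Nash equilibrium if and only if no discordant edge meets $J$ and the path between any two concordant edges contains an even number of discordant edges.

For an economic example, take any number of regions, each with a plant and a supplier whose scales are strategic complements. The plants may have increasing returns. The suppliers buy an input from a single seller and contract when its price rises. The seller's preferred price is an arbitrary continuous nondecreasing function of the suppliers' scales. This game has both jumps and negative cycles. Exactly two discordant edges separate any two concordant ones, so an equilibrium exists whenever the suppliers' payoffs are quasi-concave. If the seller acquires a complementary partner of her own, the guarantee is lost, even when that partner's payoff is strictly concave.

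## 5. Coherent Patterns and Hubs.

It is convenient to work with response functions rather than payoffs.

**Definition:** A *system* of type $(D,J)$ is a map $F$ of $\prod_iS_i$ into itself whose components conform to $D$ and are continuous for $i\notin J$. Player $i$ is *content* at $x$ if $(x,x_i)$ lies in the closure of $\operatorname{gph}F_i$. A *solution* is a profile at which everyone is content. A profile is *settled* if $x_i=F_i(x)$ for all $i\notin J$.

The upper semicontinuous envelope $F_i^+$ of $F_i$ also conforms to $D$, and its graph lies in the closure of $\operatorname{gph}F_i$.

**Definition:** A *source* is a member of $J$ or a positive cycle of length at least two that avoids $J$. The pair $(D,J)$ is *coherent* if (a) holds, some member of $J$ has a path to every vertex, and the sources can be oriented so that all links between disjoint sources are positive. An oriented source $Q$ *falls* from $x$ to $x'$ if $q_i(x_i'-x_i)<0$ for all $i\in Q$.

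By reversing the order of strategy sets, we may give each member of $J$ the orientation $+1$. The next theorem does not require reciprocity.

**5.1 Theorem:** Let $F$ be a system of a coherent type $(D,J)$. Let $x^0$ be settled, with $x^0_j\le F_j^+(x^0)$ for $j\in J$. Then there are settled profiles $x^1,x^2,\dots$ with $x_j^{k+1}=F_j^+(x^k)$ for $j\in J$, such that no source falls from $x^k$ to $x^{k+1}$. Every cluster point is a solution. Moreover, such an $x^0$ always exists.

Individual players may move in either direction along this sequence. Only the fall of an entire source is ruled out.

Conditions (a) and (b) do not imply coherence. With three regions in the example above, each plant discourages the other two. The next theorem locates every such failure at a cut vertex.

**Definition:** A *switch* is a member of $J$ or any positive cycle of length at least two. A *round trip* between a vertex and a switch not containing it is a pair of links, one in each direction, and its sign is the product of theirs. A *fork at* $v$ consists of two switches avoiding $v$, each with a path in $G$ joining it to $v$, such that the two resulting vertex sets share only $v$.

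**5.2 Theorem:** Let $D$ be connected and reciprocal, and assume (a) and (b). Then all links between two disjoint oriented switches $P,Q$ have a common sign $s(P,Q)$. Suppose three disjoint switches are *odd*, meaning that
$$s(Q_1,Q_2)\,s(Q_2,Q_3)\,s(Q_3,Q_1)=-1 .$$
Contract each to a point. Every minimal tree joining these points has a branch vertex $y$ distinct from them, called a *hub*, and the three switches lie in different components of $G-y$. For every hub $y$:

(H1) every round trip between $y$ and a switch is negative;

(H2) every cycle through $y$ is negative, so that $y\notin J$ and each edge at $y$ carries just one arc in each direction;

(H3) no fork at $y$ has both of its switches in the same component of $G-y$.

The proof of sufficiency treats patterns with no hub, one hub, and several hubs in turn.

## 6. Games without Equilibrium.

All counterexamples come from linear responses. A matrix $A$ conforms to $D$ if the functions $(Ax)_i$ do.

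**Definition:** A conforming matrix is *attainable* if it is joined to the zero matrix by a continuous path of conforming matrices $B$ along which $I-B$ is invertible.

**6.1 Theorem:** Let $D$ be any sign pattern and let $a\in N$. Suppose some attainable $A$ has $[(I-A)^{-1}]_{aa}<1$. Then some game of type $(D,\{a\})$ has no pure-strategy Nash equilibrium. Its functions $f_i$ are $C^\infty$, are strictly convex in $x_i$ for $i\ne a$, and satisfy (L) and the cross-partial inequality wherever $D$ prescribes a sign.

The inequality says that the feedback on player $a$ opposes a shift in her own response. For patterns with one-way influence, Theorem 5.1 gives a sufficient condition for existence and Theorem 6.1 a necessary one. I do not have a characterization for those patterns.

## Appendix

Theorem 4.1 is proved last, since it uses the results of Sections 5 and 6.

**Proof of Theorem 3.1**

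This is a standard viability argument (see Aubin and Cellina (1984)). Let $e=\sigma e_j$, let $t,t+se\in S_{-i}$ with $s>0$, and fix $\epsilon>0$. The set of $(r,t')\in[0,s]\times S_{-i}$ satisfying
$$|t'-t-re|\le\epsilon r,\qquad M_i(t')\ge M_i(t)-\epsilon r$$
is compact and contains $(0,t)$. Take an element with $r$ maximal. If $(1+\epsilon)r<s$, then (L) applies at $t'$. It gives arbitrarily small $h>0$ and points $t''$ with $|t''-t'-he|\le\epsilon h$ and $M_i(t'')\ge M_i(t')-\epsilon h$, contradicting maximality. So $r\ge s/(1+\epsilon)$. As $\epsilon\to0$ we have $t'\to t+se$, and upper semicontinuity gives $M_i(t+se)\ge M_i(t)$. ‖

**Proof of Theorem 5.1**

I will repeatedly use a device familiar from Boolean networks (Aracena (2008)). Let $d\in\mathbf R^N$, and suppose each $i\notin J$ with $d_i\ne0$ has an arc $(j,i,\sigma)$ with $\sigma d_jd_i>0$. By conformity, this holds when $d$ is the difference of two settled profiles. Fix one such arc for each $i$. To *trace* from a vertex with $d_i\neq0$, follow these arcs backward until a member of $J$ is reached or a cycle closes. The result is a source, of which $\operatorname{sgn}d$ is an orientation, and a possibly trivial path from that source to $i$. Any part of this path from $u$ to $w$ has the sign of $d_ud_w$. Two traces either are disjoint or have the same source.

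**A.1 Lemma:** Let $(D,J)$ be coherent, let $\bar x$ be settled, and let $t\in\prod_{j\in J}S_j$ satisfy $t\ge\bar x_J$. There is a settled $x$ with $x_J=t$ such that no source falls from $\bar x$ to $x$.

**Proof of Lemma A.1:** First, two cyclic sources $P,Q$ that meet have a common vertex at which their orientations agree. Take a shortest path to $P\cup Q$ from the member of $J$ that reaches every vertex. Say it ends in $P$, and continue along $P$ to the first vertex $w$ of $Q$. Since links are positive, the resulting path has sign $p_w$ and also sign $q_w$.

For $d\in\prod_{i\notin J}(S_i-\bar x_i)$ define
$$\theta(d)=\max\Big\{0,\ \max_Q\min_{i\in Q}(-q_id_i)\Big\},\qquad z_i=\operatorname{sgn}(d_i)\max\{|d_i|-\theta(d),0\},$$
where $Q$ ranges over the cyclic sources. Put $z_J=d_J=t-\bar x_J$. The profile $\bar x+z$ is feasible and continuous in $d$, and no source falls from $\bar x$ to $\bar x+z$. Brouwer's Theorem gives $d$ with
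$$d_i=F_i(\bar x+z)-F_i(\bar x)\qquad(i\notin J).$$
It suffices to show that $\theta(d)=0$, since then $z=d$.

Otherwise some cyclic source $Q$ has $q_id_i<0$ at all its vertices. Each $i\notin J$ with $d_i\ne0$ has an arc with $\sigma z_jd_i>0$. Trace from a vertex of $Q$ using these arcs. On the resulting source $P$, the vector $z$ is nonzero and has the signs of $d$. Since $P$ does not fall, $\operatorname{sgn}d=p$ on $P$. If $P$ meets $Q$, a common vertex with $p_w=q_w$ gives a contradiction. If not, the traced path up to its first vertex in $Q$ is a negative link, contradicting coherence. This proves the lemma.

Given $x^k$ with $x^k_J\le F_J^+(x^k)$, apply the lemma with $t=F_J^+(x^k)$ to obtain $x^{k+1}$, and let $d=x^{k+1}-x^k$. Consider an arc $(i,j,\sigma)$ with $j\in J$ and $d_i\neq0$. The trace from $i$ has a source that does not fall. The traced path followed by this arc is either a link to $j$ or a cycle through $j$, and in both cases it is positive. Hence $\sigma d_i>0$. It follows that $F_j^+(x^{k+1})\ge F_j^+(x^k)=x_j^{k+1}$, so the construction continues.

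The sequence $x_J^k$ is nondecreasing and converges. At a cluster point $x$, the pair $(x,x_j)$ is a limit of points $(x^k,F_j^+(x^k))$, so $x$ is a solution. To obtain $x^0$, give the members of $J$ their lowest strategies and apply Brouwer's Theorem to the others. ‖

**Proof of Theorem 5.2**

**A.2 Lemma:** Suppose disjoint switches $P,Q$ conflict in a reciprocal pattern. Then there are links $\pi$ from $P$ to $Q$ and $\pi'$ from $Q$ to $P$, of opposite signs, whose union is a *chain*. That is, with $P$ and $Q$ contracted, it consists of cycles $C_1,\dots,C_n$ leading from $P$ to $Q$, where consecutive cycles share one vertex and the others are disjoint.

**Proof of Lemma A.2:** Consider the undirected paths from $P$ to $Q$ in the contracted multigraph. Each carries links in both directions. If one carries links of both signs, it carries two of opposite signs and opposite directions, and these form a chain.

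Otherwise each path has a well-defined sign. Choose paths $\rho,\rho'$ of opposite signs with the longest common initial segment. Let $\rho''$ follow $\rho'$ until it first rejoins $\rho$ after leaving it, and follow $\rho$ from there. By maximality, $\rho''$ has the sign of $\rho'$. It differs from $\rho$ in a single segment. Traverse $\rho$ forward and $\rho''$ backward. This proves the lemma.

Suppose two switches conflict and $P=\{a\}$ with $a\in J$. Take a chain, and complete its last cycle along $Q$. The product of the signs of the $C_k$ is $-1$. By (a), $C_1$ is positive. So $n\ge2$, and the rest of the chain shows that $C_1$ conflicts with $Q$. Making the same replacement for $Q$ if necessary contradicts (b). Thus $s$ is well defined.

Now take a minimal tree joining three contracted switches. If it is a path with $Q_2$ in the middle, traveling along $Q_2$ shows that $s(Q_1,Q_3)=s(Q_1,Q_2)s(Q_2,Q_3)$, and the triple is not odd. Otherwise the tree has three arms meeting at a further vertex $y$. Let $\alpha_i$ and $\beta_i$ be the signs of any links to and from $y$ along arm $i$. Then $\alpha_i\beta_j=s(Q_i,Q_j)=\alpha_j\beta_i$ for $i\ne j$. So all round trips along the arms have a common sign, and this sign equals the product of the three values of $s$. The triple is odd exactly when it is negative.

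Let the triple be odd, and suppose $y$ does not separate the arms. After renumbering, some path avoiding $y$ joins $u_1$ on arm 1 to $u_2$ on arm 2 and is otherwise off the tree. Replacing the part of arm 2 between $y$ and $u_2$ by this path gives another minimal tree, which cannot be a path. Hence $u_1\ne Q_1$, and the round trip between $u_1$ and $Q_1$ along arm 1 is negative. The same holds for $u_2$.

Let $C$ be a cycle $y\to u_1\to u_2\to y$ along these paths. The links
$$Q_1\to u_1\to u_2\to Q_2,\qquad Q_2\to u_2\to y\to u_1\to Q_1$$
have the same sign, and together they consist of $C$ and the two negative round trips. So $C$ is positive. But then arm 3 shows that $C$ conflicts with $Q_3$, a contradiction.

For (H1), extend a round trip between $y$ and $Q$ along the arm to some $Q_i$ in another component. The total is positive, so the given round trip is negative. For (H2), a positive cycle through $y$ would conflict with some $Q_i$ in a component that it avoids. For (H3), such a fork and the arm to some $Q_i$ in another component would form the tree of an odd triple. Then $y$ would separate the two switches of the fork. ‖

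**Proof of Theorem 6.1**

The conforming matrices form a convex cone. Perturb the path, including its endpoint $A$, into the relative interior of this cone and smooth it, preserving the strict inequality. We obtain a smooth family $B(s)$, $s\in\mathbf R$, with $I-B(s)$ invertible. It equals $A$ for $s\le0$, and for $s\ge1$ it is constant with absolute row sums at most $1/2$. Its entries of prescribed sign are bounded away from zero.

Let $r_i(x)$ be the Euclidean norm of the coordinates $x_j$ that have an arc to $i$. With $B_i$ denoting row $i$, put
$$g_i(x)=B_i(\epsilon\log r_i(x))\,x,$$
read as $(Ax)_i$ when $r_i(x)\le1$. This function is smooth and depends only on those coordinates. Its partial derivatives differ from the entries of $B_i$ by $O(\epsilon)$, uniformly in $x$, so it conforms for small $\epsilon$. For $x\ne0$ and a constant $C$,
$$|g_i(x)-B_i(\epsilon\log|x|)\,x|\le C\epsilon\, r_i\log(|x|/r_i)\le C\epsilon|x| .$$
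Hence, for small $\epsilon$, there is $c>0$ with $|x-g(x)|\ge c|x|$ for all $x$.

Fix $0<\rho<c$. Let $h$ be smooth, equal to $(|z|-\rho)^2$ for $|z|\ge\rho$, and positive for $|z|<\rho$. Define
$$f_a=h(x_a)-2x_ag_a(x),\qquad f_i=(x_i-g_i(x))^2\quad(i\ne a).$$
Player $i\ne a$ responds with $g_i$. Player $a$ responds with $g_a+\rho$ if $g_a>0$, with $g_a-\rho$ if $g_a<0$, and with either if $g_a=0$. Since $|g_i(x)|\le\max\{C',\frac12\max_j|x_j|\}$ for a constant $C'$, these responses are feasible on a large cube. The cross-partials are $-2\,\partial g_i/\partial x_j$. Condition (L) holds because $M_i-g_i$ is constant under small moves in a prescribed direction.

An equilibrium satisfies $x-g(x)=\pm\rho e_a$ with $\pm g_a(x)\ge0$. Then $|x|<1$, so $g(x)=Ax$ and
$$\pm g_a(x)=\rho\big([(I-A)^{-1}]_{aa}-1\big)<0,$$
a contradiction. ‖

**Proof of Theorem 4.1 (necessity)**

We verify the hypothesis of Theorem 6.1 for some $a\in J$. Giving an arc $(j,i,\sigma)$ the weight $\lambda\ge0$ means setting $A_{ij}=\sigma\lambda$. Entries not mentioned are zero.

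If $a\in J$ lies on a negative cycle, raise all weights on that cycle from 0 to 1. The determinant of $I-A$ stays positive, and at the end $[(I-A)^{-1}]_{aa}=1/2$.

Suppose instead that positive cycles $P,Q$ conflict, and fix any $a\in J$. Take $\pi,\pi'$ from Lemma A.2, ending at $w\in Q$ and $u\in P$ respectively, and give their arcs a small weight $\epsilon$. Give weight $\lambda$ to the arc of $P$ entering $u$, weight $\lambda'$ to the arc of $Q$ entering $w$, and weight 1 to the other arcs of $P$ and $Q$. The block of $A$ outside $\{u,w\}$ is within $O(\epsilon)$ of a nilpotent matrix. Eliminating these variables from $I-A$ leaves the Schur complement
$$\begin{pmatrix}\alpha&-\kappa'\\-\kappa&\alpha'\end{pmatrix},\qquad \alpha=1-\lambda+O(\epsilon),\quad \alpha'=1-\lambda'+O(\epsilon).\tag{1}$$
Neither the error terms nor $\kappa,\kappa'$ depend on $\lambda,\lambda'$. A chain has a unique path in each direction, and these paths give the leading terms of $\kappa$ and $\kappa'$. So $\kappa\kappa'$ has the sign of the product of the two links, which is negative.

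The matrix with $\lambda=\lambda'=0$ is attainable along a ray, because it is nearly nilpotent. Raise $\lambda$ and $\lambda'$ so that $\alpha$ and $\alpha'$ pass through zero together and reach $-1$. The determinant of (1) stays positive. Then lower the small link weights to zero. We have attained a matrix supported on $P$ and $Q$ in which the product of the weights on each cycle exceeds 1. The weights can be redistributed within a cycle while its product is held fixed.

If $a$ lies on one of these cycles, with product $\lambda$, then $[(I-A)^{-1}]_{aa}=1/(1-\lambda)<0$. Otherwise take a shortest path in $G$ from $a$ to $P\cup Q$, ending in $P$, say. Use it in both directions, with small weights, as a pair of links between $P$ and $\{a\}$. Formula (1) applies to this pair with $w=a$ and $\lambda'=0$, and
$$[(I-A)^{-1}]_{aa}=\frac{\alpha}{\alpha\alpha'-\kappa\kappa'},\qquad\alpha'>0 .$$
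If $\kappa\kappa'>0$, add these links to the matrix just attained and move $\alpha$ up to zero. If $\kappa\kappa'<0$, discard $Q$, start from $\lambda=0$, and move $\alpha$ down to zero. In either case the denominator never vanishes, and the final value is $0<1$. ‖

**Proof of Theorem 4.1 (sufficiency)**

It is enough to show that every system of type $(D,J)$ has a solution. Given a game, put $F_i=M_i$ if $i\in J$ or $M_i$ is continuous. For the remaining players, extend $M_i$ by projection onto the box and let $F_i$ be its average over a cube of side $\epsilon$ centered at the given point. These functions are continuous and conform. As $\epsilon\to0$, any cluster point of solutions is an equilibrium, because each $m_i$ has a closed graph and the averaged ones have convex values.

We use induction on $|N|$. Normalize each $S_i$ to $[0,1]$. Let $[\,\cdot\,]$ denote truncation to $[0,1]$, and let $\Sigma$ denote the sum of the coordinates of a vector. Adding a number to a vector means adding it to each coordinate.

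Let $K$ be a component of $G-v$ in which each neighbor $u$ of $v$ has a single arc $(u,v,\sigma_u)$. The *output* of $K$ is the vector $o=(\sigma_ux_u)_u$. Let $\Gamma_K$ be the compact set of pairs $(x_v,o)$ arising from profiles at which all members of $K$ are content.

**A.3 Lemma:** Suppose some switch avoids $K\cup\{v\}$ and no fork at $v$ has both switches in $K$. If $(t,o),(t,o')\in\Gamma_K$, then $o\le o'$ or $o'\le o$.

**Proof of Lemma A.3:** Otherwise the difference $d$ of the two profiles has $\sigma_ud_u>0>\sigma_{u'}d_{u'}$ for some $u,u'$. Since $d_v=0$, the traces from $u$ and $u'$ stay in $K$. If they are disjoint, they give a fork. If they have the same source, they give links of opposite signs from that source to $v$. Extending both to the outside switch contradicts Theorem 5.2. This proves the lemma.

*Case (i): there is no hub.* Fix $a\in J$ and orient every other source $Q$ so that $s(a,Q)=1$. No triple is odd, so $(D,J)$ is coherent and Theorem 5.1 applies.

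*Case (ii): there is exactly one hub $y$.* Let $K_1,\dots,K_n$ be the components of $G-y$. In this case only, replace all outputs by their negatives. Write $p=x_y$, $\Gamma_i=\Gamma_{K_i}$ and $F_y=\Phi(o_1,\dots,o_n)$. The function $\Phi$ is continuous and nonincreasing. By (H2) and (H3), Lemma A.3 applies to each $\Gamma_i$.

**A.4 Lemma:** $\Gamma_i$ contains a point with $p=0$. Moreover, let $(\bar p,\bar o)\in\Gamma_i$, $\bar p<p^+\le1$ and $\epsilon>0$. Then some $(p,o)\in\Gamma_i$ is of one of the following two kinds:

*advance:* $p=p^+$ and $\bar o\le o\le\bar o+2\epsilon$;

*retreat:* $p<p^+$, some coordinate has $o_u>\bar o_u+\epsilon$, and either $o\le\bar o+2\epsilon$ or $p=0$.

**Proof of Lemma A.4:** Restrict $D$ to $K_i\cup\{y\}$ and add a new member $r$ of $J$ with a single positive arc to $y$. By (H1), we can orient the sources in $K_i$ so that links from $y$ are positive and links to $y$ are negative. A negative link between two of them would make them odd together with a switch in another component. The hub of that triple would separate them, so it would differ from $y$. Hence the new pattern is coherent. Taking $F_y\equiv F_r\equiv0$ in Theorem 5.1 proves the first assertion.

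For the second, put $\mu(o)=\max_u(o_u-\bar o_u)$ and use
$$F_r\equiv p^+,\qquad F_y=\min\{x_r,\,[2-\mu(o)/\epsilon]\}.$$
Start Theorem 5.1 from a profile giving $(\bar p,\bar o)$, with $x_r=\bar p$. A cluster point gives $(p,o)\in\Gamma_i$ with $p=\min\{p^+,[2-\mu(o)/\epsilon]\}$. If $p<p^+$, this is a retreat. If $p=p^+$, it remains to show that $o\ge\bar o$.

For $k\ge1$ the coordinate $x^k_r$ is constant, and therefore $p^{k+1}\le p^k$. Indeed, otherwise the trace from $y$ would give a positive link to $y$ from a source in $K_i$. Since $p^k\le p^+=p$, we get $p^k=p^+$ for all $k\ge1$. So $p^k$ never decreases, even at the first step.

Suppose an output $o_u$ decreases at some step, so that $\sigma_ud_u>0$, and trace from $u$. If the trace passes through $y$, then $d_y>0$ and the arc from $u$ to $y$ closes a positive cycle, contrary to (H2). Otherwise that arc completes a positive link to $y$ from a source in $K_i$, which is also impossible. Hence $o\ge\bar o$. This proves the lemma.

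We now advance all components together and back up when one of them retreats, a procedure related to that of Novshek (1985). Suppose there is no solution. By compactness there is $\delta>0$ such that
$$|p-\Phi(o)|>3\delta\quad\text{whenever }(p_i,o_i)\in\Gamma_i\text{ and }|p_i-p|\le\delta\text{ for all }i.\tag{2}$$
Choose $\epsilon>0$ so that $o'\le o+2\epsilon$ implies $\Phi(o')\ge\Phi(o)-\delta$. Let $\nu$ be the number of neighbors of $y$. For full output vectors write
$$o\preceq o'\quad\text{if}\quad o_u-o_u'\le\frac{\epsilon}{2\nu}\,\Sigma(o'-o)\ \text{ for all }u .$$
This relation is transitive, is implied by $o\le o'$, and implies $o\le o'+\epsilon/2$.

Consider $(p,o_i),(p',o_i')\in\Gamma_i$ such that $o'_i$ exceeds $o_i$ by at least $\epsilon/2$ in some coordinate. By Lemma A.3 and compactness, the negative coordinates of $o_i'-o_i$ tend to zero uniformly as $|p-p'|\to0$. So we can fix $\eta=1/L\le\delta$, with $L$ an integer, such that:

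(3) if also $|p-p'|\le\eta$, then replacing $o_i$ by $o'_i$ raises a full output vector in the relation $\preceq$ and raises its sum by at least $\epsilon/4$.

A *state of level* $l$ is a choice of $(p_i,o_i)\in\Gamma_i$ with $\lfloor p_i/\eta\rfloor=l$ for every $i$. Call it *low* if $\Phi(o)>l\eta$. By (2), a low state has $\Phi(o)>l\eta+3\delta$. Every state of level 0 is low, and no state of level $L$ is.

We maintain a list of low states of levels $0,1,\dots,l$ with outputs $o^0\preceq\dots\preceq o^l$, beginning with any state of level 0. At each step apply Lemma A.4 to every component of the last state, with $p^+=(l+1)\eta$.

If all components advance, the new state has level $l+1$ and $\Phi>l\eta+2\delta$. It is low, and we append it.

Otherwise some component $i$ retreats to $(p,o_i)$, where $k=\lfloor p/\eta\rfloor\le l$. Delete the states above level $k$, and substitute $(p,o_i)$ into the state of level $k$. Because $o^k\le o^l+\epsilon/2$, the new output exceeds $o^k_i$ by at least $\epsilon/2$ in some coordinate. So (3) applies and the list remains ordered. The new state is low, since either $k=0$ or its output is at most $o^l+2\epsilon$.

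The process never stops and the list has bounded length, so there are infinitely many substitutions. Let $k$ be the lowest level at which they occur infinitely often. Eventually the state of level $k$ is never deleted, while its output sum rises by $\epsilon/4$ infinitely often. This contradicts boundedness.

*Case (iii): there are distinct hubs $y$ and $y'$.* We split the network at a vertex between them. Let $v$ be the first vertex after $y$ that lies on every path from $y$ to $y'$. Let $K$ be the component of $G-v$ containing $y$, and let $H$ be the component of $G-y$ containing $y'$. Choose a switch $W$ in a component of $G-y$ other than $H$, and a switch $R$ in a component of $G-y'$ not containing $y$. Then $W\subseteq K$, while $R\subseteq H$ avoids $K\cup\{v\}$.

No other vertex separates $y$ from $v$, so by Menger's Theorem they lie on a common cycle, possibly of length two. It is negative by (H2), so $v\notin J$. Combining it with a round trip between $y$ and $W$ gives a positive round trip between $v$ and $W$. Since $W$ and $R$ do not conflict, round trips between $v$ and $R$ are positive too. By (H1), $v\ne y'$. Each of $K$ and $N\setminus(K\cup\{v\})$ therefore contains a hub and at least two of its components, and so has at least three vertices.

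**Claim:** Lemma A.3 applies to $K$ and $v$.

**Proof of Claim:** If some $u\in K$ had arcs of both signs to $v$, there would be links of both signs from $W$ to $R$. So the output of $K$ is defined.

Suppose a fork at $v$ lies in $K\cup\{v\}$, and let $T_1,T_2$ be its two vertex sets without $v$. A shortest path in $K$ from $y$ to $T_1\cup T_2$ ends in $T_1$, say. Thus some path from $y$ to $v$ avoids $T_2$. In particular $y\notin T_2$, so the switch $Q$ of $T_2$ lies in $H$.

Contract $Q$ in the graph on $K\cup\{v\}$. No vertex other than $y$ meets all paths from $y$ to $\{Q,v\}$. We have just shown this for $Q$. It holds for $v$ because $K$ is connected, and for any other vertex because none separates $y$ from $v$. By Menger's Theorem there are paths from $y$ to $Q$ and to $v$ that share only $y$. Extending the second to $R$ gives a fork that violates (H3). This proves the claim.

**A.5 Lemma:** Let $N'$ be $K\cup\{v\}$ or $N\setminus K$. Let $\omega:[0,1]\to\mathbf R^n$ consist of finitely many affine pieces, with every jump nonnegative in all coordinates. Let $\psi(x,w)\in[0,1]$ be continuous, conforming in $x\in[0,1]^{N'}$ as a response of $v$, and nondecreasing in $w$. Then there is a profile on $N'$ at which all players other than $v$ are content and $x_v=\psi(x,w)$, for some $w$ with $(x_v,w)$ in the closure of $\operatorname{gph}\omega$.

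**Proof of Lemma A.5:** Restrict $D$ to $N'$ and attach two new leaves to $v$. The leaf $a$ belongs to $J$ and has positive arcs in both directions. The leaf $b$ does not belong to $J$, and has a positive arc from $v$ and a negative arc to $v$. Condition (a) holds because $v\notin J$. The only new positive cycle is $\{v,a\}$. A cycle conflicting with it would conflict in $D$ with whichever of $R$ and $W$ lies outside $N'$, because the round trip from $v$ to that switch is positive. So (b) holds. The new pattern has fewer than $|N|$ vertices, and the induction hypothesis applies.

Choose $c\ge0$ so that $\hat\omega(t)=\omega(t)+ct$ is nondecreasing. Filling its jumps with line segments gives a continuous nondecreasing $\beta$ with $\beta(\Sigma\hat\omega(t))=\hat\omega(t)$. Set
$$F_a=\Sigma\hat\omega(x_v),\qquad F_b=x_v,\qquad F_v=\psi(x,\beta(x_a)-cx_b),$$
with $S_a$ an interval containing the range of $F_a$. A solution of this system is the required profile. This proves the lemma.

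We use the lemma on each side of $v$. The first use shows that the output of $K$ has an approximate selection that jumps only upward. Functions of that kind go back to Tarski (1955) and Milgrom and Roberts (1994).

Fix $\epsilon>0$. By the Claim and compactness, we can divide $[0,1]$ into consecutive closed intervals $I_1,\dots,I_L$, of length at most $\epsilon$, such that:

(4) if $(t,o),(t',o')\in\Gamma_K$ lie over the same or adjacent intervals and $\Sigma o'\ge\Sigma o-\epsilon$, then $o'\ge o-2\epsilon$.

Let $A_k=\{\Sigma o:(t,o)\in\Gamma_K,\ t\in I_k\}$, and choose $B$ with $|\Sigma o|<B$ for all outputs. Call $(k,s)$ *accessible* if it ends a finite sequence $(k_n,s_n)$ with
$$k_0=1,\qquad s_n\in A_{k_n},\qquad k_{n+1}-k_n\in\{0,1\},\qquad s_{n+1}\ge s_n-\epsilon .$$
Let $c_k$ be the infimum of the $s$ for which $(k,s)$ is accessible, with $c_k=B+\epsilon$ if there is none. Put $c_0=-B$. Then $A_k$ does not meet the interval
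$$\big[\min\{c_{k-1},c_k\}-\epsilon/2,\ \ c_k-\epsilon/2\big],\tag{5}$$
since a point of $A_k$ in it would be accessible and smaller than $c_k$.

Suppose no pair $(L,s)$ is accessible. Let $\phi$ run affinely over $I_k$ from the left end of (5) to the right end. Then $\phi$ jumps only downward, $\phi(0)<-B$, and $\phi(1)>B$. Apply Lemma A.5 on $K\cup\{v\}$ with $\omega(t)=t-\phi(t)$ and $\psi=[w+\Sigma o]$. We obtain $(t,o)\in\Gamma_K$ and $k$ such that $t\in I_k$ and
$$t=[\,t-\phi_k(t)+\Sigma o\,],$$
where $\phi_k$ is the $k$th affine piece. The values $t=0$ and $t=1$ are impossible. So $\Sigma o=\phi_k(t)$ lies both in $A_k$ and in (5), a contradiction.

Hence there is a sequence $(t_n,o_n)\in\Gamma_K$ that passes through $I_1,\dots,I_L$ in order and, by (4), satisfies $o_{n+1}\ge o_n-2\epsilon$. Divide each $I_k$ into consecutive subintervals, one for each term with $k_n=k$. Let $\omega$ run affinely from $o_n$ to $o_n-2\epsilon$ on the $n$th subinterval. Its jumps are nonnegative.

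Apply Lemma A.5 on $N\setminus K$, taking for $\psi$ the original $F_v$ with the output of $K$ replaced by $w$, projected onto the box of outputs. In the resulting profile, for some $n$, the value $x_v$ is within $\epsilon$ of $t_n$ and each coordinate of $w$ is within $2\epsilon$ of that of $o_n$. Complete the profile with the strategies on $K$ that give $(t_n,o_n)$, and let $\epsilon\to0$. Being content is a closed condition and $F_v$ is continuous, so every cluster point is a solution. ‖
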